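\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[square,comma,sort&compress,numbers]{natbib}
\usepackage{enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\mR{\mathbb{R}}
\def\T{\mathcal{T}}

\title{A Criterion for Degenerate Saddle Points to Trap\\ Cubic Regularization in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Third-order methods are motivated by the fact that cubic regularization of Newton's method can converge to a degenerate saddle point. We ask which saddle points attract it from a set of positive measure. The answer is read from the cubic Taylor term, restricted to the unit sphere in the null space of the Hessian. If this function has a nondegenerate local minimum of positive value, an open set of starting points is trapped. If it has no second-order critical point of nonnegative value, and the regularization parameter exceeds the Lipschitz constant of the Hessian, the saddle is avoided from almost every starting point. The two cases cover all cubic terms outside a null set. In particular, the monkey saddle is almost surely avoided, and a Gaussian saddle of large corank $\ell$ is a trap with probability at most $e^{-c\ell^2}$. We also show that the customary lower bound on the adaptive regularization parameter matters: there is a saddle that traps an open set without this bound and is almost surely avoided with it, however small the bound is.
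\end{abstract}

\section{Introduction}
We study the behavior of second-order methods on the problem
\begin{equation}\label{main}
\min_{x\in\mR^n} f(x),
\end{equation}
where $f$ is smooth and nonconvex. The limit points of cubic regularization of Newton's method (CR) \citep{NP06} and of its adaptive version (ARC) \citep{CGT11} are second-order critical. Such a point can still be a saddle when its Hessian is singular. For this reason Anandkumar and Ge \citep{AG16} added a third-order step to CR, and Zhu, Han and Jiang \citep{ZHJ20} made that step adaptive in their method AHOM. The need for the extra step is illustrated in \citep{ZHJ20} by two functions:
$$
(i)\ f(a,b)=a^3-3ab^2\ \mbox{(the monkey saddle)};\qquad (ii)\ f(a,b)=\tfrac13a^3+\tfrac14b^4-\tfrac12b^2 .
$$
ARC stalls on both, when started from $(1,0)$ and $(3,3)$ respectively. The two failures turn out to be of different kinds. The saddles $(0,\pm1)$ of (ii) attract open sets, whereas the failure on (i) disappears under almost every perturbation of the starting point. This suggests the question of the present paper: \emph{which degenerate saddle points trap cubic regularization from a set of positive measure?} These are the saddles at which random initialization cannot replace the third-order step.

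Earlier work leaves this question open, as far as we know. The high-order methods of \citep{AG16,ZHJ20,CGT20} treat all third-order saddles alike. The almost sure avoidance theorems of \citep{LSJR16,LPPSJR19} concern first-order methods and need a negative Hessian eigenvalue, which a degenerate saddle does not have. Attraction to singular solutions is classical for Newton's method and its variants \citep{G80,IKS18}, and Theorem \ref{thm:trap}(ii) below is of that type. For the gradient flow of an analytic function, limiting directions of trajectories exist by \citep{KMP00}, and Szafraniec \citep{S21} gives sufficient conditions for a stable set to have interior. We know of no avoidance theorem for CR at second-order critical points.

Let $\varphi$ be the cubic Taylor term of $f$ at the saddle, restricted to the null space of the Hessian. We prove that for generic $\varphi$,
\begin{center}
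\emph{the saddle traps CR if and only if $\varphi$ has a positive local minimum on the unit sphere}
\end{center}
(Corollary \ref{cor}). The main part is the avoidance result, Theorem \ref{thm:avoid}, which needs no genericity and allows any dimension and any corank. It rests on two observations. First, although the CR step may be multivalued, it has a smooth single-valued inverse. Second, on a cubic form CR is exactly a proximal point method for an asymmetric norm, so that a Rayleigh quotient decreases along the iterates. Monotone quotients of this kind appear for gradient flows in \citep{KMP00} and for implicit schemes on convex homogeneous functionals in \citep{HL17}. Our remaining tools are standard: the \L ojasiewicz argument \citep{L65,AMA05} and invariant cones \citep{Sh87}.

The avoidance theorem has two restrictions. The cubic subproblems are solved globally, and the regularization parameter exceeds the Lipschitz constant of the Hessian. The second restriction is the analogue of the step size bound in \citep{LSJR16}, and the same threshold makes the models convex in \citep{N21}. For smaller parameters we prove the trapping results in general, but avoidance only for two examples.

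Section \ref{sec:pre} fixes notation and defines trapping directions. Section \ref{sec:alg} recalls the methods and derives the equations of a step near a degenerate point. Section \ref{sec:anl} proves the avoidance and trapping theorems. Section \ref{sec:ex} applies them to explicit and to random saddles.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We use the Euclidean norm for vectors and the spectral norm for matrices and tensors, unless the Frobenius norm $\|\cdot\|_F$ is indicated. For a symmetric third-order tensor $\T$, we write $\T(u)$, $\T(u,v)$ and $\T(u,v,w)$ for the matrix, the vector and the number obtained by contraction. A \emph{null set} is a set of Lebesgue outer measure zero. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on the iteration.

\subsection{Smoothness Assumption}
Throughout, $f$ is of class $C^4$, and $\Omega\subseteq\mR^n$ is an open convex set on which
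\begin{equation}\label{lip}
\|\nabla^3f(x)\|\le L .
\end{equation}
Let $T_2(x,s)$ be the second-order Taylor polynomial of $f$ at $x$. Then $|f(x+s)-T_2(x,s)|\le\frac L6\|s\|^3$ whenever $x,x+s\in\Omega$.

\subsection{Trapping Directions}
We call $x^*\in\Omega$ a \emph{degenerate point} if $\nabla f(x^*)=0$ and $A=\nabla^2f(x^*)$ is positive semidefinite and singular. When one such point is under discussion, we normalize $x^*=0$ and $f(x^*)=0$. Let $K=\ker A$ and $\ell=\dim K$. Let $P$ be the orthogonal projection onto $K$, and $Q=I-P$. We denote by $\T$ the restriction of $\nabla^3f(x^*)$ to $K$, and put
$$
\varphi(z)=\tfrac16\T(z,z,z),\qquad z\in K.
$$
The point $x^*$ is third-order critical in the sense of \citep{AG16,ZHJ20} exactly when $\T=0$. If $\T\ne0$, it is a saddle.

\begin{definition}\label{def}
A unit vector $v\in K$ with $\T(v,v)=\mu v$ is a \emph{trapping direction} if $\T(v)\succ\frac\mu2I$ on $K$. It is a \emph{weakly trapping direction} if $\T(v)\succeq\frac\mu2I$ on $K$.
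\end{definition}

The equation $\T(v,v)=\mu v$ says that $v$ is a critical point of $\varphi$ on the unit sphere of $K$, with value $\mu/6$. The Hessian of $\varphi$ on the sphere is then $\T(v)-\frac\mu2I$ restricted to $v^\perp$. Since $\T(v)v=\mu v$, the trapping directions are the nondegenerate local minimizers of positive value. The weakly trapping directions are the second-order critical points of nonnegative value.

\begin{lemma}\label{lem:generic}
For $\T$ outside a null set of symmetric tensors, every weakly trapping direction is trapping.
\end{lemma}
\begin{proof}
Fix a unit vector $v$. The value, gradient and Hessian at $v$ of $\varphi$ on the sphere form a surjective linear function of $\T$. Hence the tensors for which $v$ is a critical point that is degenerate or has value zero form an algebraic set of codimension $\ell$. The union of these sets over the $(\ell-1)$-dimensional sphere is semialgebraic and has positive codimension.
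\end{proof}

\section{Cubic Regularization}\label{sec:alg}

\subsection{The CR and ARC Algorithms}
A \emph{step} from $x$ leads to $x'=x+s$, where $s$ is any global minimizer of
$$
m(x,s,\sigma)=T_2(x,s)+\tfrac\sigma3\|s\|^3 .
$$
By \citep[Theorem 3.1]{CGT11}, the global minimizers are characterized by
\begin{equation}\label{opt}
G(x,x'):=\nabla f(x)+\nabla^2f(x)s+\sigma\|s\|s=0,\qquad \nabla^2f(x)+\sigma\|s\|I\succeq0 .
\end{equation}
It follows that $f(x)-T_2(x,s)\ge\frac\sigma2\|s\|^3$. A \emph{run} of CR is a sequence $(x_k)$ in $\Omega$ generated by steps with a fixed $\sigma$. The limit of a convergent run is second-order critical, by \eqref{opt}. If $\sigma>L$, every run satisfies
\begin{equation}\label{descent}
f(x_k)-f(x_{k+1})\ge\tfrac\sigma3\|x_{k+1}-x_k\|^3 .
\end{equation}

The adaptive method is the subroutine SARp of \citep{ZHJ20}, with $p=2$ and exact subproblem solutions.

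\medskip\hrule\smallskip
\noindent\textbf{Algorithm ARC}
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $x_0$, $\sigma_0>0$, $0\le\sigma_{\min}\le\sigma_0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1<1<\gamma_2$.

\noindent\textbf{Step 1: Step calculation.} Let $s_k$ be a global minimizer of $m(x_k,\cdot,\sigma_k)$. Stop if $s_k=0$.

\noindent\textbf{Step 2: Acceptance.} Let $\rho_k=\frac{f(x_k)-f(x_k+s_k)}{f(x_k)-T_2(x_k,s_k)}$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

\noindent\textbf{Step 3: Parameter update.} Set $\sigma_{k+1}=\max\{\sigma_{\min},\gamma_1\sigma_k\}$ if $\rho_k\ge\eta_2$ (a \emph{very successful} iteration), $\sigma_{k+1}=\sigma_k$ if $\eta_1\le\rho_k<\eta_2$, and $\sigma_{k+1}=\gamma_2\sigma_k$ otherwise.
\smallskip\hrule\medskip

\noindent The method of \citep{CGT11} allows $\sigma_{\min}=0$, while \citep{ZHJ20} requires $\sigma_{\min}>0$. When $\Omega=\mR^n$, we always have
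\begin{equation}\label{ratio}
\rho_k\ge1-L/(3\sigma_k).
\end{equation}

\subsection{The Backward Step}
Let $\Lambda(s)=\sigma(\|s\|I+ss^\top/\|s\|)$, with $\Lambda(0)=0$. This is the derivative of $\sigma\|s\|s$, so
$$
\partial_{x'}G=\nabla^2f(x)+\Lambda(s),\qquad \partial_xG=\nabla^3f(x)(s)-\Lambda(s).
$$
The first matrix can be singular. The second cannot, if $\sigma>L$ and $s\neq0$.

\begin{lemma}\label{lem:back}
Let $\sigma>L$. For each $x'\in\Omega$, at most one $x\in\Omega$ satisfies $G(x,x')=0$. The set of $x'$ for which this $x$ exists and differs from $x'$ is open. On that set the map $x=\Psi(x')$ is $C^1$, and
\begin{equation}\label{jac}
|\det D\Psi(x')|\le\frac{|\det(\nabla^2f(x)+\Lambda(s))|}{((\sigma-L)\|s\|)^n}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{lip}, $-\partial_xG\succeq(\sigma-L)\|x'-x\|I$. Hence $x\mapsto-G(x,x')$ is strictly monotone on the convex set $\Omega$, which gives uniqueness. The other claims follow from the implicit function theorem.
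\end{proof}

In particular, $\Psi$ maps null sets to null sets. Also, $G(x',x')=0$ at a critical point $x'$, so a run cannot enter a critical point from elsewhere. A run that converges to $x^*$ from $x_0\neq x^*$ therefore has $x_k\ne x^*$ and $x_k=\Psi(x_{k+1})$ for all $k$.

\subsection{A Step near a Degenerate Point}
Let $x^*=0$ be a degenerate point, and write $x=r\xi$ and $x'=r\xi'$ with $r>0$. Taylor's formula gives $G(x,x')=rA\xi'+r^2E(r,\xi,\xi')$, where
$$
E(r,\xi,\xi')=\int_0^1\nabla^3f(\tau r\xi)(\xi,\xi'-\tau\xi)\,d\tau+\sigma\|\xi'-\xi\|(\xi'-\xi).
$$
The function $E$ is $C^1$ in $(r,\xi,\xi',\sigma)$, including at $r=0$. The equation $G=0$ becomes
\begin{equation}\label{blow}
PE(r,\xi,\xi')=0,\qquad A\xi'+rQE(r,\xi,\xi')=0 .
\end{equation}

Given a unit vector $v\in K$, let $W=K\cap v^\perp$. Near the ray spanned by $v$ we use the coordinates
\begin{equation}\label{coord}
x=r(v+w+y),\qquad x'=gr(v+w'+y'),\qquad w,w'\in W,\quad y,y'\in K^\perp .
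\end{equation}
Thus the new radial coordinate is $r'=gr$, and \eqref{blow} reads
\begin{equation}\label{blow2}
PE=0,\qquad gAy'+rQE=0,\qquad E=E\big(r,\,v+w+y,\,g(v+w'+y')\big).
\end{equation}
If $\T(v,v)=\mu v$ with $\mu>0$, we define $t\in(0,\frac12]$, $\lambda$ and $H$ by
\begin{equation}\label{tdef}
\sigma t^2+\mu t=\mu/2,\qquad\lambda=\sigma t,\qquad H=\T(v)|_W .
\end{equation}
Here $t<\frac12$ when $\sigma>0$.

\begin{lemma}\label{lem:lin}
Let $\T(v,v)=\mu v$ with $\mu>0$. The \emph{base point} $(r,w,y,g,w',y')=(0,0,0,1-t,0,0)$ solves \eqref{blow2}, and the derivatives there have the following form.
\begin{enumerate}[(i)]
\item The $v$-component of $PE$ has derivative $\mu+2\lambda$ in $g$.
\item The $W$-component of $PE$ has derivatives $0$ in $g$, $(1-t)(H+\lambda I)$ in $w'$, and $-(tH+\lambda I)$ in $w$.
\item The second equation has derivative $(1-t)A$ in $y'$, and derivative $0$ in $w,y,g,w'$.
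\end{enumerate}
Moreover, for every real $h$,
\begin{equation}\label{mult}
(th+\lambda)-(1-t)(h+\lambda)=(1-2t)(\mu/2-h).
\end{equation}
\end{lemma}
\begin{proof}
We have $E(0,\xi,\xi')=\nabla^3f(0)(\xi,\xi'-\xi/2)+\sigma\|\xi'-\xi\|(\xi'-\xi)$. At $\xi=v$ and $\xi'=(1-t)v$ this gives $PE=(\mu/2-\mu t-\sigma t^2)v=0$, and
$$
\partial_{\xi'}E=\nabla^3f(0)(v)+\lambda(I+vv^\top),\qquad \partial_\xi E=-t\nabla^3f(0)(v)-\lambda(I+vv^\top).
$$
Since $\T(v)$ preserves both $\mR v$ and $W$, (i)--(iii) follow. Identity \eqref{mult} follows from $t\lambda=(1-2t)\mu/2$.
\end{proof}

\section{Analysis of Convergence to Degenerate Points}\label{sec:anl}

\subsection{Saddle Points That Are Avoided}
In Lemmas \ref{lem:local}--\ref{lem:cone} we assume that $\sigma>L$ and that $x^*=0$ is a degenerate point with no weakly trapping direction. We begin with the size of a step.

\begin{lemma}\label{lem:local}
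Every step from a sufficiently small $x\ne0$ satisfies
\begin{enumerate}[(i)]
\item $c\|x\|\le\|s\|\le C\|x\|$ and $\|Qx'\|\le C\|x\|^2$;
\item $\|x'\|\ge c\|x\|$, provided that $\|Qx\|\le\|Px\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{opt}, $Ax'+\sigma\|s\|s=O(\|x\|^2+\|x\|\|s\|)$. Take the inner product with $x'=x+s$ and use $A\succeq0$ to get
$$
\sigma\|s\|^2(\|s\|-\|x\|)\le C\|x\|(\|x\|+\|s\|)^2 .
$$
Hence $\|s\|\le C\|x\|$. Then $Ax'=O(\|x\|^2)$, which bounds $Qx'$.

Now put $r=\|x\|$. If the lower bound in (i) fails, there are steps with $r\to0$ along which $\xi$ and $\xi'$ tend to the same unit vector $v$. In the limit, \eqref{blow} gives $v\in K$ and $\T(v,v)=0$. Restricting the matrix inequality in \eqref{opt} to $K$ and dividing by $r$ gives $\T(v)\succeq0$. So $v$ is weakly trapping, a contradiction.

For (ii), note that $E(r,\xi,0)=-\sigma\xi-\int_0^1\tau\nabla^3f(\tau r\xi)(\xi,\xi)\,d\tau$. Since $PE(r,\xi,\xi')=0$ and $E$ is locally Lipschitz,
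$$
C\|\xi'\|\ge\|PE(r,\xi,0)\|\ge\sigma/\sqrt2-L/2>0. \qedhere
$$
\end{proof}

Consider a run that converges to $0$ from $x_0\neq0$. If $\|Qx_k\|\le\|Px_k\|$ for some large $k$, then Lemma \ref{lem:local} gives $\|Qx_{k+1}\|\le C\|x_{k+1}\|^2$, so the inequality persists. If instead $\|Qx_k\|>\|Px_k\|$ for all large $k$, then $\|x_{k+1}\|\le\sqrt2\|Qx_{k+1}\|\le C\|x_k\|^2$. Hence the run is of one of two types. For all large $k$,
\begin{align*}
\mbox{(fast)}\qquad&\|x_{k+1}\|\le C_0\|x_k\|^2,\quad\mbox{or}\\
\mbox{(slow)}\qquad&c\|x_k\|\le\|x_{k+1}\|\le C\|x_k\|\quad\mbox{and}\quad\|Qx_k\|\le C\|x_k\|^2 .
\end{align*}
The constant $C_0$ does not depend on the run.

\begin{lemma}\label{lem:fast}
The starting points of fast runs form a null set.
\end{lemma}
\begin{proof}
Fix a small $\epsilon\le1/(2C_0)$. Let $Z$ be the set of starting points of runs with $0<\|x_k\|\le\epsilon$ and $\|x_{k+1}\|\le C_0\|x_k\|^2$ for all $k\ge0$. Every fast run starts in some $\Psi^j(Z)$, so it suffices to show that $Z$ is null.

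Let $F$ be the set of $x'\neq0$ such that $x=\Psi(x')$ satisfies $\|x\|\le\epsilon$ and $\|x'\|\le C_0\|x\|^2$. On $F$ we have $\frac12\|x\|\le\|s\|\le\frac32\|x\|$. The matrix $\nabla^2f(x)+\Lambda(s)=A+O(\|x\|)$ has $\ell$ eigenvalues of size $O(\|x\|)$, so \eqref{jac} gives $|\det D\Psi(x')|\le C\|x\|^{\ell-n}$.

Consider the measure $d\omega=\|x\|^{\ell-n}dx$. For $S\subseteq F$, the area formula and $\|x\|^2\ge\|x'\|/C_0$ give
$$
\omega(\Psi(S))\le C\int_S\|\Psi(x')\|^{2(\ell-n)}dx'\le C_1\,\omega(S).
$$
A run that defines a point of $Z$ satisfies $\|x_k\|\le2^{-2^k}/C_0$, and a ball of radius $r$ about $0$ has $\omega$-measure $Cr^\ell$. Therefore $\omega(Z)\le C\,C_1^k\,2^{-\ell2^k}$ for every $k$, and so $\omega(Z)=0$.
\end{proof}

For slow runs we follow the direction of the iterates. On $K$ define
$$
\psi(z)=\varphi(z)+\tfrac\sigma3\|z\|^3,\qquad N(z)=\psi(z)^{1/3},\qquad R(z)=\varphi(z)/\psi(z).
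$$
Since $|\varphi(z)|\le\frac L6\|z\|^3$, the function $N$ is comparable to the norm. On the unit sphere $R=\varphi/(\varphi+\sigma/3)$ is analytic and has the same critical points as $\varphi$. If $f$ were exactly $\varphi$, the model would be $m(x,z-x,\sigma)=\varphi(z)+N(x-z)^3$. The next lemma exploits this proximal structure.

\begin{lemma}\label{lem:mono}
For a slow run, let $r_k=\|Px_k\|$ and $u_k=Px_k/r_k$. There are $q\in(0,1)$ and $\delta_k\ge0$ such that, for all large $k$, we have $r_k\le Cq^{2k}$, $\varphi(u_k)\ge c$ and
\begin{align}
R(u_{k+1})&\le R(u_k)-c\delta_k^2+Cr_k,\label{m1}\\
\|u_{k+1}-u_k\|&\le C\delta_k,\qquad \|\mathrm{grad}\,R(u_k)\|\le C(\delta_k+r_k),\label{m2}
\end{align}
where $\mathrm{grad}$ denotes the gradient on the sphere.
\end{lemma}
\begin{proof}
Since $Qx_k=O(r_k^2)$, we have $f(x_k)=r_k^3\varphi(u_k)+O(r_k^4)$. The values $f(x_k)$ decrease to $0$. By \eqref{descent} and Lemma \ref{lem:local},
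$$
Cr_k^3\ge f(x_k)\ge f(x_k)-f(x_{k+1})\ge cr_k^3 .
$$
Hence $\varphi(u_k)\ge c$, and both $f(x_k)$ and $r_k$ decay geometrically.

Write $r=r_k$, $u=u_k$, $z=Px_{k+1}/r$ and $d=u-z$. The numbers $\|z\|$, $\varphi(z)$ and $\|d\|$ lie in $[c,C]$. For bounded $\tilde z\in K$ and any point $\tilde x=r\tilde z+O(r^2)$, Taylor expansion gives
$$
m(x_k,\tilde x-x_k,\sigma)=r^3\big(\varphi(\tilde z)+\psi(u-\tilde z)\big)+O(r^4).
$$
Let $\tau=N(d)/N(u)$, and compare the global minimizer $x_{k+1}$ with $\tilde x=r(1-\tau)u$. The two $\psi$-terms are equal, so
\begin{equation}\label{cmp}
\varphi(z)\le(1-\tau)^3\varphi(u)+Cr .
\end{equation}
In particular $1-\tau\ge c$.

Next we need a quantitative triangle inequality for $N$. The function $\varphi+\frac L3\|\cdot\|^3$ is convex, because its Hessian at $z$ is at least $\T(z)+L\|z\|I\succeq0$. For vectors $p_1,p_2$ and $\alpha\in[0,1]$, put $M=\alpha\|p_1\|^2+(1-\alpha)\|p_2\|^2$. Then
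\begin{align*}
\|\alpha p_1+(1-\alpha)p_2\|^3&\le M^{1/2}\big(M-\alpha(1-\alpha)\|p_1-p_2\|^2\big)\\
&\le\alpha\|p_1\|^3+(1-\alpha)\|p_2\|^3-M^{1/2}\alpha(1-\alpha)\|p_1-p_2\|^2 .
\end{align*}
Take $p_1=z/N(z)$, $p_2=d/N(d)$ and $\alpha=N(z)/(N(z)+N(d))\in[c,1-c]$, and define $\delta_k=\|p_1-p_2\|$. As $\psi$ is the sum of a convex function and $\frac{\sigma-L}3\|\cdot\|^3$, we obtain $\psi(\alpha p_1+(1-\alpha)p_2)\le1-c\delta_k^2$. Since $u=z+d$, this gives $N(u)\le N(z)+N(d)-c\delta_k^2$, that is,
$$
(1-\tau)N(u)\le N(z)-c\delta_k^2 .
$$
Dividing \eqref{cmp} by $N(z)^3$, we get
$$
R(u_{k+1})\le R(u)\Big(\frac{(1-\tau)N(u)}{N(z)}\Big)^3+Cr\le R(u)(1-c\delta_k^2)+Cr .
$$
This proves \eqref{m1}, because $R(u)\ge c$.

By the definition of $\delta_k$, we have $d=\beta z+O(\delta_k)$ with $\beta=N(d)/N(z)\in[c,C]$. So $u=(1+\beta)z+O(\delta_k)$, which gives the first bound in \eqref{m2}. The first equation of \eqref{blow} says that
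\begin{equation}\label{stat}
\nabla\varphi(z)=\nabla\psi(d)+O(r).
\end{equation}
Hence $(1-\beta^2)\nabla\varphi(z)=\sigma\beta^2\|z\|z+O(\delta_k+r)$. If $\delta_k+r$ is small, the right side has norm at least $c$, and so $|1-\beta^2|\ge c$. Projecting onto $z^\perp$ then gives $\mathrm{grad}\,\varphi(u_{k+1})=O(\delta_k+r)$. Together with the first bound in \eqref{m2}, this gives the second. If $\delta_k+r$ is not small, the second bound is trivial.
\end{proof}

\begin{lemma}\label{lem:dir}
Along a slow run, $u_k$ converges to a vector $v$ with $\T(v,v)=\mu v$ and $\mu>0$. With $t$ and $\lambda$ as in \eqref{tdef}, we have $r_{k+1}/r_k\to1-t$ and $\T(v)+\lambda I\succeq0$.
\end{lemma}
\begin{proof}
By \eqref{m1}, $R(u_k)$ has a limit $R_\infty$. For large $B$, the sequence $V_k=R(u_k)-R_\infty+Bq^{2k}$ satisfies
$$
V_k-V_{k+1}\ge c(\delta_k+q^k)^2 ,
$$
so it is positive and decreases to $0$. The \L ojasiewicz inequality \citep{L65} on the compact sphere provides $\vartheta\in[\frac12,1)$ such that $|R(u)-R_\infty|^\vartheta\le C\|\mathrm{grad}\,R(u)\|$ whenever $R(u)$ is close to $R_\infty$. With \eqref{m2}, this yields $V_k^\vartheta\le C(\delta_k+q^k)$. By concavity,
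$$
V_k^{1-\vartheta}-V_{k+1}^{1-\vartheta}\ge(1-\vartheta)V_k^{-\vartheta}(V_k-V_{k+1})\ge c\delta_k .
$$
Thus $\sum\delta_k<\infty$. By \eqref{m2}, $u_k$ converges to a critical point $v$, and $\mu=6\varphi(v)>0$.

In the notation of the previous proof, every limit point of $(z,d)$ has the form $((1-t')v,t'v)$ with $0<t'<1$. Then \eqref{stat} gives $\sigma t'^2+\mu t'=\mu/2$, so $t'=t$. Finally, restrict the matrix inequality in \eqref{opt} to $K$, divide by $r_k$ and pass to the limit.
\end{proof}

\begin{lemma}\label{lem:cone}
The starting points of slow runs form a null set.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of unit vectors $v$ with $\T(v,v)=\mu v$, $\mu>0$ and $\T(v)+\lambda I\succeq0$. Fix $v\in\mathcal S$. Split $W=W_u\oplus W_s$ into the spectral subspaces of $H$ for the eigenvalues $h<\mu/2$ and $h\ge\mu/2$. Since $v$ is not weakly trapping, $W_u\ne\{0\}$. By \eqref{mult} and $h\ge-\lambda$,
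\begin{equation}\label{split}
0\le(1-t)(h+\lambda)<th+\lambda\ \mbox{ on }W_u,\qquad 0<th+\lambda\le(1-t)(h+\lambda)\ \mbox{ on }W_s .
\end{equation}

Let $U_v$ be a small open ball around the base point of Lemma \ref{lem:lin}. Let $Z_v$ be the set of starting points of runs all of whose steps have coordinates \eqref{coord} in $U_v$. We claim that $Z_v$ is null.

Take two such runs. At a given iteration, denote the differences of their coordinates by $\Delta$, and put $D=\|(\Delta r,\Delta w,\Delta y,\Delta w',\Delta y')\|$. Below, $\varepsilon$ can be made arbitrarily small by shrinking $U_v$. Subtract the two copies of \eqref{blow2} and apply the mean value theorem. Lemma \ref{lem:lin}(i) gives $|\Delta g|\le CD$. The relation $r'=gr$ and parts (iii) and (ii) of that lemma then give
\begin{gather*}
|\Delta r'|\le(1-t)|\Delta r|+\varepsilon D,\qquad\|\Delta y'\|\le C|\Delta r|+\varepsilon D,\\
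\|(1-t)(H+\lambda I)\Delta w'-(tH+\lambda I)\Delta w\|\le C(|\Delta r|+\|\Delta y\|)+\varepsilon D .
\end{gather*}
Define $a=\|\Delta w_u\|$ and $b=\|\Delta w_s\|+B\|\Delta y\|+B^2|\Delta r|$, and let $a',b'$ be the same quantities after the step. By \eqref{split}, there is $\kappa>1$ with the following property. For any $\varepsilon>0$, if we first choose $B$ large and then $U_v$ small, we have
$$
a'\ge\kappa a-\varepsilon S,\qquad b'\le b+\varepsilon S,\qquad\mbox{where }S=a+b+a'+b'.
$$
Suppose that $a\ge b$ and $\varepsilon\le\frac12$. Then $S\le6a+2a'$, and therefore
$$
a'\ge\frac{\kappa-6\varepsilon}{1+2\varepsilon}\,a,\qquad b'\le(1+6\varepsilon)a+2\varepsilon a'.
$$
For small $\varepsilon$, this gives $a'\ge b'$ and $a'\ge\frac{1+\kappa}2a$. So if $a>b$ at the start, then $a$ grows geometrically, which is impossible in $U_v$. Hence $a\le b$ for any two points of $Z_v$. This means that $Z_v$ lies in the graph of a Lipschitz function giving $w_u$ in terms of $(r,w_s,y)$, and the claim follows.

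By Lemma \ref{lem:dir} and the continuity of $t$ in $\mu$, each $v\in\mathcal S$ has a neighborhood in $\mathcal S$ such that every slow run with limiting direction in that neighborhood eventually has all its steps in $U_v$. Countably many of these neighborhoods cover $\mathcal S$. So the starting points of slow runs lie in a countable union of null sets $\Psi^j(Z_v)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:avoid}
Let $\sigma>L$. There is a null set $Z$ such that, whenever a run of CR starts outside $Z$ and converges to a point $x^*\in\Omega$, either $\nabla^2f(x^*)\succ0$, or $x^*$ is a degenerate point with a weakly trapping direction.
\end{theorem}
\begin{proof}
The limit is second-order critical. Let $X$ be the set of degenerate points with no weakly trapping direction. At a second-order critical point the step is zero, so by Lemma \ref{lem:local}(i) each point of $X$ is isolated among the second-order critical points. Hence $X$ is countable. A run that converges to $x^*\in X$ either starts at $x^*$, or is fast, or is slow. Lemmas \ref{lem:fast} and \ref{lem:cone} complete the proof.
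\end{proof}

For real analytic $f$, bounded runs do converge \citep{ZWL18}. The theorem also covers ARC on $\Omega=\mR^n$ when $\sigma_{\min}>L\max\{1,\frac1{3(1-\eta_2)}\}$. Indeed, all iterations are then very successful by \eqref{ratio}. So $\sigma_k$ is a fixed sequence that is eventually constant, and Lemma \ref{lem:back} applies to the finitely many earlier steps.

\subsection{Saddle Points That Trap}
The converse results need no relation between $\sigma$ and $L$.

\begin{theorem}\label{thm:trap}
Let $x^*$ be a degenerate point. In each of the following cases there is a nonempty open set of starting points from which all iterations of ARC are very successful and $x_k\to x^*$ linearly.
\begin{enumerate}[(i)]
\item $x^*$ has a trapping direction, and $0<\sigma_{\min}\le\sigma_0$ are arbitrary. This includes CR with any $\sigma>0$.
\item $\T(v)\succ0$ for some unit vector $v\in K$, $\sigma_{\min}=0$, and $\sigma_0$ is small enough. If in addition $\T(v,v)$ is parallel to $v$, then $\sigma_0$ may be arbitrary.
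\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we have a unit vector $v$ with $\T(v)\succ0$, and we use the coordinates \eqref{coord}. Let $J=[0,\sigma_0]$ if $\T(v,v)$ is parallel to $v$. Otherwise let $J=\{0\}$ and $t=\frac12$. For $\sigma\in J$ and $(r,w,y)=0$, system \eqref{blow} has the solution $\xi'=(1-t)v$. Its Jacobian in $\xi'$ is block triangular, with positive definite diagonal blocks $\T(v)+\Lambda(-tv)$ on $K$ and $A$ on $K^\perp$. So the solution extends to a $C^1$ function of $(r,w,y,\sigma)$ near $\{0\}\times J$.

For small $(r,w,y)$ with $r>0$, the Hessian $\nabla^2f(x)$ has diagonal blocks $r(\T(v)+o(1))$ and $A+o(1)$, and off-diagonal blocks $O(r)$. It is therefore positive definite, and by \eqref{opt} our solution is the unique step. Since $s/r$ is close to $-tv$,
$$
f(x+s)-T_2(x,s)=r^3\big(-t^3\varphi(v)+o(1)\big)<0 ,
$$
so the iteration is very successful. Moreover, there is a constant $\bar g<1$ such that
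\begin{equation}\label{ry}
0<r'\le\bar g\,r,\qquad\|y'\|\le Cr ,
\end{equation}
where the second bound comes from \eqref{blow2}.

(i) As long as the iterations are very successful, $\sigma_k\in[\sigma_{\min},\sigma_0]$. By Lemma \ref{lem:lin}, the derivative of $w'$ in $w$ at the base point is symmetric, with eigenvalues $\frac{th+\lambda}{(1-t)(h+\lambda)}$. All $h$ exceed $\mu/2$, so by \eqref{mult} these eigenvalues lie in $(0,1)$, uniformly in $\sigma$. Hence
$$
\|w'\|\le\kappa\|w\|+C(r+\|y\|)
$$
with $\kappa<1$. For small $\epsilon$, the open set $\{0<r<\epsilon^3,\ \|y\|<\epsilon^2,\ \|w\|<\epsilon\}$ is then invariant, and \eqref{ry} gives linear convergence.

(ii) When $\sigma=r=0$ and $y=0$, the solution is $\xi'=\xi/2$, so $w'=w$. Hence, for small $(r,w,y,\sigma)$,
$$
\|w'-w\|\le C(\sigma+r+\|y\|).
$$
We have $\sigma_k=\gamma_1^k\sigma_0$. With \eqref{ry}, induction shows that the total displacement of $w$ is at most $C(\sigma_0+r_0+\|y_0\|)$. So if $(r_0,w_0,y_0,\sigma_0)$ is small, the iterates remain in the region where these estimates hold, and they converge linearly.

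If $\T(v,v)$ is parallel to $v$, then $(r,w,y)=0$ is a fixed point for every $\sigma\in[0,\sigma_0]$. By continuity, a starting point close enough to it stays close during the finitely many iterations needed to make $\sigma_k$ small.
\end{proof}

Combining Theorems \ref{thm:avoid} and \ref{thm:trap}(i) with Lemma \ref{lem:generic} gives the criterion announced in the introduction.

\begin{corollary}\label{cor}
Let $\sigma>L$, and let $x^*$ be a degenerate point whose tensor $\T$ lies outside the null set of Lemma \ref{lem:generic}. Then CR converges to $x^*$ from a set of positive measure if and only if $\varphi$ has a local minimum of positive value on the unit sphere of $K$.
\end{corollary}

This criterion depends on the inner product used in the regularizer. If $\T(v)\succ0$, we may take $\T(v)$ itself as the inner product on $K$, and then a multiple of $v$ is a trapping direction. Conversely, every trapping direction satisfies $\T(v)\succ0$. So the semidefinite feasibility problem ``$\T(v)\succ0$'' decides whether a trapping direction exists for \emph{some} inner product. Its solutions are the points where $\varphi$ has a positive definite Hessian. Regions of this kind were studied for cubic polynomials in \citep{AZ22}.

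\section{Examples}\label{sec:ex}

\subsection{Explicit Saddle Points}
If $\ell=1$ and $\T\ne0$, one of the two unit vectors of $K$ is trapping. This explains example (ii) of the introduction.

At the other extreme, suppose that $\T(v)$ is nonzero and has trace zero for every $v\ne0$. Then $\T(v)$ is never positive semidefinite, so the saddle is almost surely avoided for $\sigma>L$, whatever the terms of order four and higher are. This covers the monkey saddle. It also covers the origin of the three-layer linear network loss $\|W_3W_2W_1-Y\|_F^2$, with square factors and invertible $Y$. There $\varphi=-2\langle Y,W_3W_2W_1\rangle$ is multilinear, so the traces vanish. If $v=(V_1,V_2,V_3)$ and $\T(v)=0$, then $V_3^\top Y=0$, $V_1Y^\top=0$ and $Y\otimes V_2=0$, so $v=0$.

\subsection{The Role of $\sigma_{\min}$}
For two functions we can dispense with the condition $\sigma>L$.

\begin{prop}\label{prop:floor}
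Let $f(a,b)=a^3+\nu ab^2$ with $\nu\in\{1,-3\}$, and run ARC with any parameters such that $\sigma_{\min}>0$. If $x_0$ lies outside a union of at most three lines, then $f(x_k)<0$ for some $k$, so the iterates do not converge to the origin.
\end{prop}
\begin{proof}
The origin is the only critical point. By \eqref{ratio}, $\sigma_k$ is bounded, and from any other point a step is eventually accepted and strictly decreases $f$. So it suffices to exclude that $f(x_k)>0$ for all $k$, and to check that no iterate is the origin.

The function is even in $b$, and for $\nu=-3$ it is invariant under rotation by $2\pi/3$. We may therefore assume that the polar angle of $x_0$ lies in $(0,\alpha^*)$, where $\alpha^*=\pi/2$ for $\nu=1$ and $\alpha^*=\pi/6$ for $\nu=-3$.

Consider an accepted step from a point $x=(a,b)$ with angle $\alpha\in(0,\alpha^*)$. By homogeneity we may take $\|x\|=1$. Put $\lambda=\sigma_k\|s\|>0$ and $M=\nabla^2f(x)+\lambda I\succeq0$. Since $\nabla f(x)=\frac12\nabla^2f(x)x$, equation \eqref{opt} reads $M(x'-x/2)=\frac\lambda2x$. Also
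$$
\det(x,Mx)=b\big((4\nu-6)a^2-2\nu b^2\big)\le-2b<0 .
$$
So $x$ lies in the range of $M$ and is not an eigenvector, which forces $M\succ0$. Hence
$$
x'=\frac x2+\frac{\lambda}{2\det M}\Big((\lambda+2\nu a)a-2\nu b^2,\ \ (\lambda+(6-2\nu)a)b\Big).
$$
The second coordinate of $x'$ is positive. For $\nu=-3$ we have $\lambda\ge6$, so the first is positive as well. Thus $x'\neq0$, and if $f(x')>0$ then its angle $\alpha'$ lies in $(0,\alpha^*)$. Furthermore,
$$
\det(x,x')=-\frac{\lambda\det(x,Mx)}{2\det M}\ge\frac{\lambda b}{\det M}.
$$
The gradient is bounded away from zero on the unit circle, and $\sigma_k$ stays in a compact subset of $(0,\infty)$. So $\|s\|$ and $\lambda$ lie in $[c,C]$, and $\sin(\alpha'-\alpha)\ge c\sin\alpha$. The angle thus grows by at least a fixed amount at each accepted step, and cannot remain below $\alpha^*$.
\end{proof}

The case $\nu=-3$ is the monkey saddle, and the starting point $(1,0)$ used in \citep{ZHJ20} lies on one of the exceptional lines.

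For $\nu=1$, the vector $v=(1,0)$ satisfies $\T(v)=\mathrm{diag}(6,2)\succ0$ and $\T(v,v)=6v$. By Theorem \ref{thm:trap}(ii) and Proposition \ref{prop:floor}, \emph{the saddle of $a(a^2+b^2)$ traps ARC from an open set when $\sigma_{\min}=0$, and is avoided from almost every point when $\sigma_{\min}>0$.} The escape can be slow. With a small positive $\sigma_{\min}$, the displacement of $w$ in the proof of Theorem \ref{thm:trap}(ii) acquires only the extra term $Ck\sigma_{\min}$. The iterates therefore approach the saddle geometrically for at least $c/\sigma_{\min}$ iterations.

\subsection{Random Saddle Points}
Finally, we show that traps become rare as the corank grows.

\begin{prop}
Let $\T$ be a standard Gaussian vector in the space of symmetric tensors on $\mR^\ell$, equipped with the Frobenius norm. Let $\pi_\ell$ be the probability that a weakly trapping direction exists. Then
$$
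\pi_1=1,\qquad\pi_2=\frac{\sqrt7-\sqrt3}2\approx0.457,\qquad\pi_\ell\le e^{-\ell^2/200}\quad\mbox{for all large }\ell .
$$
\end{prop}
\begin{proof}
The case $\ell=1$ is clear. Let $\ell=2$. By Lemma \ref{lem:generic}, we need the probability of a positive local minimum. On the circle, $X(\alpha)=\T(v,v,v)$ with $v=(\cos\alpha,\sin\alpha)$ is a trigonometric polynomial of degree three with $X(\alpha+\pi)=-X(\alpha)$. Almost surely it has at most three local maxima. A positive local minimum lies between two positive local maxima, and its antipode is a negative local maximum. So there is at most one positive local minimum, and $\pi_2$ is their expected number.

The process $X$ is stationary, with covariance $\cos^3\alpha$. Hence $X,X',X''$ have variances $1,3,21$, the covariance of $X$ and $X''$ is $-3$, and $X'$ is independent of both. Rice's formula \citep{AW09} gives
$$
\pi_2=\frac{2\pi}{\sqrt{6\pi}}\,\mathbb E\big[X''\,\mathbf 1_{X>0,\,X''>0}\big]=\frac{2\pi}{\sqrt{6\pi}}\cdot\frac{\sqrt{21}-3}{2\sqrt{2\pi}}=\frac{\sqrt7-\sqrt3}2 .
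$$

For large $\ell$ and a unit vector $v$, let $D_v$ be the Frobenius distance from $\T(v)$ to the positive semidefinite cone. It is a $1$-Lipschitz function of $\T$. By the symmetry $\T\mapsto-\T$ and rotation invariance,
$$
\mathbb ED_v^2=\tfrac12\mathbb E\|\T(v)\|_F^2=\frac1{2\ell}\binom{\ell+2}3\ge\frac{\ell^2}{12}.
$$
As $\mathrm{Var}\,D_v\le1$, we get $\mathbb ED_v\ge\ell/4$. Gaussian concentration then gives $\mathbb P(D_v\le\ell/8)\le e^{-\ell^2/128}$.

Take an $\ell^{-2}$-net of the sphere with at most $(3\ell^2)^\ell$ points. If a weakly trapping direction exists and $\|\T\|_F\le\ell^2$, then $D_v\le1$ at some point $v$ of the net. Since $\mathbb P(\|\T\|_F>\ell^2)\le e^{-\ell^4/8}$, we conclude that
$$
\pi_\ell\le(3\ell^2)^\ell e^{-\ell^2/128}+e^{-\ell^4/8}\le e^{-\ell^2/200}. \qedhere
$$
\end{proof}

\end{document}
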